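# Can Transformers Outrun In-context Newton's Method?

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers with linear attention and ReLU layers can emulate Newton's method for logistic regression, using many layers per step. We ask which order of convergence per layer the architecture can attain by any algorithm. For $d$-dimensional data and embedding dimension of order $d$, the answer is two, up to a term exponentially small in $d$. We first fit an entire quadratically convergent step into one layer, reaching error $\epsilon$ with $\log_2\log_2(1/\epsilon)+O(\mu^{-1/2})$ layers at regularization $\mu$. We then prove that with embedding dimension $D=o(d^{3/2})$ the order is at most $2+2^{-\Omega(d^3/D^2)}$. This holds in exact arithmetic, for any number of heads, and even if the feed-forward layers are arbitrary continuous maps.

## 1 Introduction

A common explanation of in-context learning is that the layers of a Transformer run an optimization algorithm on the prompt. The first constructions emulated gradient descent [1, 4, 23]. Giannou, Yang, Wang, Papailiopoulos and Lee [10] showed that linear attention with ReLU layers can also emulate Newton's method on the regularized logistic loss. Each of their steps contains an inner matrix inversion, so their formal statements give depth $O((\log\log(1/\epsilon))^2)$ for error $\epsilon$.

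They also compare trained models, layer by layer, with iterations of different orders. On linear regression, attention-only models fall between the second-order and third-order iterations. They explain the upper limit by noting that a layer can at most triple a polynomial degree. This explanation no longer applies once we add the feed-forward layers that logistic regression needs. We therefore ask:

<p align="center"><i>What order of convergence per layer can a linear Transformer attain on logistic regression?</i></p>

An answer has to cover more than the familiar algorithms. A wide feed-forward layer can compute statistics that are not derivatives of the loss, and can pack many digits into one coordinate. Information can also accumulate over layers.

**Main contributions.** We give a construction and a nearly matching lower bound.

**Theorem 1 (Informal).** *With embedding dimension between $8d+6$ and $O(d)$, the best order of convergence per layer lies between $2$ and $2+2^{-\Omega(d)}$. Exceeding two by a constant requires embedding dimension $\Omega(d^{3/2})$, however large the feed-forward layers are.*

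On least squares, attention alone attains order three (Remark 3). The limit of two therefore separates the two tasks.

## 2 Related work

The closest work is [10], whose architecture, task and input ingredients we keep. Bai et al. [4] emulate gradient descent for generalized linear models. Zhang and Cao [26] emulate normalized gradient descent on the exponential loss with softmax attention. Second-order behavior on linear regression is studied in [9, 22].

Classical bounds on the order of an iteration restrict its information or its form. Brent, Winograd and Wolfe [7] treat scalar root finding from derivative values, with memory. Traub and Woźniakowski [20] treat stationary iterations with general linear information. Arjevani, Shamir and Shiff [2] prove a $\log\log(1/\epsilon)$ bound, up to constants, for second-order oracles. We allow arbitrary continuous statistics, a different rule in every round and unlimited memory, and we identify the base of the logarithm.

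Topological lower bounds for one round of sum pooling appear in [24]. Several rounds behave differently: Krieg, Novak and Ullrich [17] recover any vector in $\mathbb R^N$, to any precision, from $\lceil\log_2N\rceil+1$ adaptive continuous measurements.

Our construction uses Ulm's inverse-free Newton iteration [21], Bach's analysis of the logistic loss [3], and continuation in the regularization as in [19]. Lemma 11 below is a quantitative relative of the classical relation between successive osculating spaces [11].

## 3 Preliminaries

**Notation.** Norms are Euclidean or operator norms unless specified, and $\|v\|_S^2=v^\top Sv$. We write $\sigma$ for the ReLU and $[t]_0^1=\min(1,\max(0,t))$.

### 3.1 The Transformer architecture

A layer of a *linear Transformer* acts on $H\in\mathbb R^{D\times n}$ by

$$\mathsf{Att}(H)=H+\sum_jW_V^{(j)}H\,(W_K^{(j)}H)^\top W_Q^{(j)}H,\qquad \mathsf{TF}(H)=\mathsf{Att}(H)+W_2\,\sigma(W_1\mathsf{Att}(H)).$$

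We call $D$ the *embedding dimension* and the number of rows of $W_1$ the *width*.

In a *general linear Transformer*, the embedding and the feed-forward layers are arbitrary continuous token-wise maps. They may depend on the layer, the position and $n$. Extra tokens with fixed initial content are allowed. The output is any function of the final states of the extra tokens and of a fixed set of at most $n/2$ *readout positions*.

### 3.2 In-context logistic regression

A prompt consists of $n$ pairs $(a_i,y_i)$ with $a_i\in\mathbb R^d$, $\|a_i\|\le1$ and $y_i=\pm1$. Put $x_i=y_ia_i$ and $\ell(z)=\log(1+e^{-z})$. For $\mu\in(0,1]$, the target is the minimizer $\hat w$ of

$$f(w)=\frac1n\sum_{i=1}^n\ell(x_i^\top w)+\frac\mu2\|w\|^2 .$$

A network is *$\epsilon$-accurate* at length $n$ if its output is within $\epsilon$ of $\hat w$ on every such prompt. For a class of networks, let $L(\epsilon)$ be the least depth at which the class contains an $\epsilon$-accurate network for each $n\ge2d$. The *order* of the class is

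$$\limsup_{\epsilon\to0}\ \big(\log(1/\epsilon)\big)^{1/L(\epsilon)} .$$

Order $\rho$ means that each layer multiplies the number of correct digits by $\rho$.

### 3.3 Pooling networks

A *pooling network* with $L$ rounds and $m$ statistics computes a *transcript*

$$T_k=\sum_{i=1}^n\phi_{k,i}(a_i,y_i,T_1,\dots,T_{k-1})\in\mathbb R^m,\qquad k=1,\dots,L,$$

where the $\phi_{k,i}$ are continuous. Its output is any function of the transcript and of the examples at the readout positions.

As in [15], linear attention sees the other tokens only through a sum. It maps the column $h_i$ to

$$h_i+\sum_jW_V^{(j)}\,(HH^\top)\,W_K^{(j)\top}W_Q^{(j)}h_i,\qquad HH^\top=\sum_ih_ih_i^\top .$$

By induction, each token state is a continuous function of its own example and the Gram matrices formed so far. Hence a general linear Transformer of depth $L$ is a pooling network with $L$ rounds and $m=D^2$. This remains true if a continuous LayerNorm precedes the attention.

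## 4 Main results for the construction

**Theorem 2.** *For every $d$, $\mu\in(0,1]$ and $\epsilon\in(0,1/4]$, there is a linear Transformer that is $\epsilon$-accurate at every length $n\ge2d$. It has embedding dimension $8d+6$, at most eight heads per layer, width $(d/(\mu\epsilon))^{O(1)}$, and depth*

$$\log_2\log_2(1/\epsilon)+O(\mu^{-1/2}).$$

*The implied constants are absolute.*

As in [10], the input contains the data, the block $[I_d\ 0]$, the rows $\mathbf 1^\top$ and $e_1^\top/n$, and zeros. We have not optimized the exponent in the width.

*Proof sketch.* Token $i$ holds its margin $x_i^\top w$ and the vector $Bx_i$, where $B$ approximates the inverse Hessian. One attention layer improves $B$ and simultaneously delivers the gradient $g$ to every token. Forming and broadcasting the next iterate would take another layer. However, token $i$ only needs its new margin, which it obtains locally by subtracting $(Bx_i)^\top g$. Appendix A gives the full proof.

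**Remark 3.** A least-squares solution can be written as $(I-R)^{-1}v$ with $R$ symmetric and $\|R\|<1$. The classical third-order update $(R,v)\mapsto(RR^\top R,\ v+Rv+RR^\top v)$ preserves this vector and takes one attention layer. So least squares with bounded spectrum admits order three at $D=O(d)$.

## 5 Main results for the lower bound

**Theorem 4.** *Fix $d\ge2$, $\mu\in(0,1]$ and integers $m,M\ge1$, $p\ge2$. Suppose one of the following holds:*

- *(a) $Mm\le(d/2)^{p+1}/(p+1)!$ and $\rho=p+(p+1)/(p^M-1)$;*
- *(b) $M=1$, $m<\binom{d+p-1}{p}$ and $\rho=p+1$.*

*Then there is a constant $C$, depending only on these parameters, with the following property. Let $L\ge1$, $\mathcal E=\exp(CL^C\rho^L)$ and $n\ge\mathcal E$. For every pooling network with $L$ rounds and $m$ statistics, and every unit vector $u$, two linearly separable prompts of length $n$ produce the same output although their minimizers satisfy*

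$$|u^\top(\hat w-\hat w')|\ge1/\mathcal E .$$

Thus $\epsilon$-accuracy forces $\mathcal E\ge\min(n,1/(2\epsilon))$. For $n\ge1/\epsilon$ this gives

$$L\ge\log_\rho\log(1/\epsilon)-O(\log\log\log(1/\epsilon)).$$

The bound also applies to predicting the logit at a single fixed test point $u$. Taking $p=2$ and $m=D^2$, and using Theorem 2, gives the formal version of Theorem 1.

**Corollary 5.** *Let $D\ge8d+6$ and $M=\lfloor d^3/(48D^2)\rfloor\ge1$. Linear Transformers and general linear Transformers of embedding dimension $D$ both have order in*

$$\Big[\,2,\ \ 2+\frac3{2^M-1}\,\Big].$$

More generally, case (a) shows that $D=o(d^{(p+1)/2})$ allows order at most $p+o(1)$ as $d\to\infty$. Case (b) shows that the order is finite for every $d\ge2$ and every $D$.

The exponentially small term in Theorem 4 cannot be removed, and Corollary 5 needs some restriction on $D$.

**Proposition 6.** *(i) Pooling networks with $m\ge(d+1)(d+2)$ have order at least $2+9^{-\lceil2d^3/m\rceil}$. (ii) General linear Transformers with a suitable $D=O(d^2)$ have order at least $1+\sqrt2$.*

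For $(d+1)(d+2)\le m=o(d^3)$, the order of pooling networks is therefore $2+2^{-\Theta(d^3/m)}$.

*Proof sketch of Theorem 4, for $p=2$.*

**Step 1: Make the statistics linear.** We parametrize prompts by weights on finitely many examples. Moving many tokens along level sets shows that a round of continuous statistics costs the adversary only $m$ linear constraints on the weights.

**Step 2: Pass to third derivatives.** Let $r_k$ be the uncertainty in $\hat w$ after round $k$. Round $k+1$ must determine the gradient to accuracy $r_{k+1}$ across a region of size $r_k$. This determines $\Omega(d^3)$ third derivatives to accuracy $r_{k+1}/r_k^2$.

**Step 3: Go back in time.** The last $M$ rounds cannot account for that many quantities, so one was already known. Repeating the argument back to round zero gives, up to harmless factors, $r_{k+1}\ge r_k^2\,r_{k-M}^3\,r_{k-2M}^3\cdots$.

Appendix B gives the full proof, and Appendix C proves Proposition 6.

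## 6 Discussion

At embedding dimension of order $d$, a linear Transformer can take one Newton step per layer and can do almost nothing faster. Adding heads or feed-forward capacity does not lift this limit, while a larger embedding does.

We do not determine whether the order in Corollary 5 equals two exactly, or where between $d^{3/2}$ and $d^2$ it first exceeds two by a constant. The corollary needs $d$ in the thousands to apply; smaller dimensions are covered by the weaker case (b). Our lower bound concerns worst-case prompts and unmasked linear attention.

## Appendix A. Construction of the Transformer

All implied constants in this appendix are absolute.

### A.1 Convergence of the inexact iteration

Let $\mathcal L(w)=\frac1n\sum_i\ell(x_i^\top w)$ and $F_\theta=\theta^2\mathcal L+\frac12\|\cdot\|^2$ for $\theta\ge0$. Let $u_\theta$ minimize $F_\theta$, and put $S_\theta=\nabla^2F_\theta(u_\theta)\succeq I$. At $\theta=\mu^{-1/2}$ we have $u_\theta=\hat w$.

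We use $|\ell'''|\le\ell''\le1$ and $|\ell^{(4)}|,|\ell^{(5)}|=O(\ell'')$. The first bound implies $\ell''(z+t)\le e^{|t|}\ell''(z)$.

A *state* is a triple $(w^-,w,B)$, where $B$ need not be symmetric. It is *$r$-accurate at $\theta$* if, with $u=u_\theta$ and $S=S_\theta$,

$$\|w^--u\|_S\le r,\qquad\|w-u\|_S\le r^2,\qquad\|I-S^{1/2}BS^{1/2}\|\le r .$$

With $z_i^-=x_i^\top w^-$ and $\Delta_i=x_i^\top(w-w^-)$, put

$$s_i=\sum_{j=0}^3\ell^{(j+1)}(z_i^-)\frac{\Delta_i^j}{j!},\qquad c_i=\big(\ell''(z_i^-)+\ell'''(z_i^-)\Delta_i\big)x_i. \tag{1}$$

These truncations will keep the width polynomial in $d$. An *$\eta$-inexact step* takes any $g$ within $\eta$ of $w+\frac{\theta^2}n\sum_is_ix_i$ and any $\tilde S$ within $\eta$ of $I+\frac{\theta^2}n\sum_ix_ic_i^\top$. It returns $(w,w^+,B^+)$, where

$$B^+=B+(I-B\tilde S)B,\qquad w^+=w-(B^+)^\top g. \tag{2}$$

The update of $B$ is one step of Schulz's iteration [18].

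**Lemma 7.** *There are absolute constants $C_0\ge1$ and $c_0>0$ such that the following hold, with $r_0=1/(2C_0)$.*

1. *If $r\le1/2$ and $\eta\le r^4$, a step maps an $r$-accurate state to a $C_0r^2$-accurate state.*
2. *If $|\theta-\theta'|\le c_0$, a state that is $r_0/2$-accurate at $\theta$ is $r_0$-accurate at $\theta'$.*

*Proof.* For part 1, let $\kappa_i=\ell''(x_i^\top u)$ and $\delta_i=x_i^\top(w-u)$. Then $|\delta_i|\le r^2$ and $|\Delta_i|\le2r$. Taylor's theorem gives

$$c_i=(1+O(r^2))\kappa_ix_i,\qquad s_i=\ell'(x_i^\top u)+\kappa_i\delta_i+\kappa_i\,O(r^3|\Delta_i|+r^2|\delta_i|).$$

We have $\nabla F_\theta(u)=0$ and $\frac{\theta^2}n\sum_i\kappa_ix_ix_i^\top=S-I\preceq S$. By Cauchy–Schwarz,

$$R:=S^{-1/2}\tilde SS^{-1/2}-I=O(r^2),\qquad\zeta:=S^{-1/2}\big(g-S(w-u)\big)=O(r^4).$$

Write $\bar B=S^{1/2}BS^{1/2}$, and define $\bar B^+$ likewise. Then

$$I-\bar B^+=(I-\bar B)^2+\bar BR\bar B=O(r^2),$$

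$$S^{1/2}(w^+-u)=(I-\bar B^+)^\top S^{1/2}(w-u)-(\bar B^+)^\top\zeta=O(r^4).$$

For part 2, $F_\theta(u)\le F_\theta(0)$ gives $\|u\|\le1.2\,\theta$. Differentiating $\theta^2\nabla\mathcal L(u)+u=0$ in $\theta>0$ gives $S\dot u=2u/\theta$, so $\|\dot u\|\le\|\dot u\|_S\le3$. Next,

$$\dot S=2\theta\,\nabla^2\mathcal L(u)+\theta^2\,\nabla^3\mathcal L(u)[\dot u].$$

The first term lies between $0$ and $S$, because $2\theta t\le1+\theta^2t$ for $t\in[0,1]$. The second lies between $-3S$ and $3S$. Therefore $e^{-4c_0}S_\theta\preceq S_{\theta'}\preceq e^{4c_0}S_\theta$ and $\|u_{\theta'}-u_\theta\|_{S_{\theta'}}=O(c_0)$. Each of the three errors grows by a factor $1+O(c_0)$ plus an additive $O(c_0)$. Take $c_0$ to be a small multiple of $r_0^2$. ∎

Set $\eta=\min(r_0,\epsilon)^4$. The state $(0,0,I)$ is exact at $\theta=0$. Raise $\theta$ to $\mu^{-1/2}$ in $\lceil\mu^{-1/2}/c_0\rceil$ equal increments, taking one step after each. After every step the state is $r_0/2$-accurate.

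Then keep $\theta$ fixed. The accuracies $r_{k+1}=C_0r_k^2$ satisfy $r_k\le2^{-2^k}$. Stop when $r_k\le\epsilon$, which takes at most $\lceil\log_2\log_2(1/\epsilon)\rceil$ steps. At that point $\|w-\hat w\|\le\epsilon^2$.

### A.2 Proof of Theorem 2

Let $X=[x_1\cdots x_n]$, $E=[I_d\ 0]$ and $U=[c_1\cdots c_n]$. We use eight blocks of $d$ rows and six single rows:

$$E,\ X,\ X/n,\ BE,\ BX,\ BX/n,\ U,\ G;\qquad z^\top,\ \omega^\top,\ s^\top,\ y^\top,\ e_1^\top/n,\ \mathbf1^\top .$$

Here $z_i$ stores $x_i^\top w$, the first $d$ entries of $\omega$ store $w$ and form the output, and $G$ is scratch space.

We describe a head by its value, key and query $(V,K,Q)$; it adds $VK^\top Q$ to the stated block. The feed-forward layer computes linear maps exactly, since $t=\sigma(t)-\sigma(-t)$, and takes biases from $\mathbf1^\top$.

**Step 1: Initialize (2 layers).** The head $(e_1^\top/n,\mathbf1^\top,\mathbf1^\top)$ writes $\mathbf1^\top/n$ into $z$. The feed-forward layer then replaces $a_i$ by

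$$x_i=\sigma(a_i+y_i\mathbf1)-\sigma(-a_i+y_i\mathbf1)-a_i .$$

It also writes $E/n=\min(E,1/n)$ into $G$ and clears $z$.

In the second layer, the head $(E/n,E,X)$ creates $X/n$. Linear operations clear $G$ and set up the state $(0,0,I)$, for which $U=X/4$ and $s_i=-1/2$.

**Step 2: The attention of one iteration.** Let $\tilde S=I+\theta^2XU^\top/n$. Then

$$I-B\tilde S=(E-BE)E^\top-\theta^2(BX/n)U^\top .$$

For each $Y\in\{BE,BX,BX/n\}$, the two heads $(E-BE,E,Y)$ and $(-\theta^2BX/n,U,Y)$ therefore replace $B$ by $B^+$ in $Y$. The heads $(\theta^2X/n,s^\top,\mathbf1^\top)$ and $(E,\omega^\top,\mathbf1^\top)$ write $g\mathbf1^\top$ into $G$.

**Step 3: The feed-forward layer of the same iteration.** At token $i$, put $\Delta_i^+=-(B^+x_i)^\top g=x_i^\top(w^+-w)$. The ideal map does the following:

- It overwrites $s_i$ and $c_i$ by (1), evaluated at $(z_i,\Delta_i^+)$.
- It adds $\Delta_i^+$ to $z_i$.
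- It subtracts from $\omega_i$ the inner product of $g$ with column $i$ of $B^+E$.
- It clears $G$, which is done exactly.

While the accuracy guarantees of A.1 hold, all arguments of the nonlinear terms are $O(\mu^{-1/2})$. After expanding the powers of $\Delta_i^+$, each output is a sum of $O(d^3)$ functions of at most seven coordinates. Their Lipschitz constants are polynomial in $1/\mu$.

For fixed $k$, a $\Lambda$-Lipschitz function on $[-R,R]^k$ can be approximated uniformly to error $\delta$ by one hidden layer of $(2+\Lambda R/\delta)^{O(1)}$ ReLUs ([13, Section 4]; see also [25]). So width $(d/(\mu\delta))^{O(1)}$ gives error at most $\delta$ in each modified coordinate.

**Step 4: Error analysis.** Define $w$ and $B$ by (2), using the $g$ and $\tilde S$ that the network actually forms. The three blocks containing $B$ are then exact, because only attention modifies them.

The errors in $z_i$, and in $\omega_i$ for $i\le d$, grow by at most $\delta$ per layer. At depth $L$, the stored $s_i$ and $c_i$ consequently differ from (1) by $O(L\delta)$ per entry. Every step is thus $O(L\delta\sqrt d/\mu)$-inexact.

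Take $\delta$ to be a small multiple of $\eta\mu/(L\sqrt d)$. The guarantees of A.1 then hold by induction over the layers, and the output error is at most $\epsilon^2+\eta\le\epsilon$. ∎

## Appendix B. Proof of the lower bound

### B.1 Conventions and tools

By adding trivial rounds and enlarging $C$, we may assume that $L$ is large. Call a quantity *moderate* if it is at most $\exp(C'L^{C'})$, where $C'$ depends only on $d,\mu,m,p,M$. Write $A\lesssim B$ if $A$ is at most a moderate multiple of $B$. A moderate quantity raised to a power polynomial in $L$ is moderate. Set

$$P=(p+1)(L+1),\qquad\tau=\exp(-e^{L^2}).$$

Then $\log(1/\tau)$ is moderate. For large $L$, $\tau$ is negligible compared with any fixed $\exp(-C'L^{C'}\rho^L)$.

Let $\mathcal H_j$ be the space of homogeneous polynomials, or *forms*, of degree $j$ in $d$ variables. Put $\mathcal P_j=\mathcal H_1\oplus\dots\oplus\mathcal H_j$ and $\mathcal P_0=0$. Identify $\mathbb R^d$ with $\mathcal H_1$, and use the norm $\|q\|^2=\sum_\alpha\alpha!\,q_\alpha^2$. In this norm, multiplication by a variable is adjoint to differentiation in it. By Euler's identity, the multiplication map $\mathcal H_1\otimes\mathcal H_j\to\mathcal H_{j+1}$ has norm $\sqrt{j+1}$.

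A *ball* is a closed Euclidean ball in an affine subspace. Its *direction* is the parallel linear subspace.

We use four known results.

- **Level sets** [8, Theorem B]. Every continuous map $[0,1]^{m+1}\to\mathbb R^m$ has a fiber with a connected subset meeting two opposite faces. If the map is semialgebraic, a semialgebraic path in that fiber joins these faces [6, Chapter 2].
- **Steinitz's lemma** [12]. Vectors of norm at most $1$ in a $k$-dimensional normed space, with sum zero, can be ordered so that all partial sums have norm at most $k$.
- **Kellogg's inequality** [16]. A real polynomial of degree $k$ bounded by $1$ on a ball of radius $s$ has gradient of norm at most $k^2/s$ there.
- **Bombieri's inequality** [5]. Forms satisfy $\|qq'\|\ge\|q\|\,\|q'\|$ in the norm above.

### B.2 A family of weighted problems

All labels will be $+1$. Let $b_0=e_1$. The minimizer of $\ell(w_1)+\frac\mu2\|w\|^2$ is $w_0=z_0e_1$ with $z_0>0$. Since $\ell$ is holomorphic on $|\mathrm{Im}\,z|<3$, its derivatives of order $O(P)$ are moderate on each fixed compact subset of that strip.

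**Lemma 8.** *There are $N=(2P+1)(P+1)^{d-1}$ points $b_1,\dots,b_N$ in the unit ball, with positive first coordinates, such that the map*

$$\lambda(w)=\big(\ell(b_j^\top w)-\ell(b_0^\top w)\big)_{j=1}^N$$

*satisfies $\|q\|\lesssim\|q(\partial)\lambda(w_0)\|$ for all $q\in\mathcal P_P$.*

*Proof.* Use the points $i\eta\beta$ with $1\le i\le2P+1$ and $\beta\in\{1\}\times\{0,\dots,P\}^{d-1}$, where $\eta>0$ is chosen below. Let $q=\sum_jq_j$ have norm one, with $q_j\in\mathcal H_j$. Write $\ell(z)=\sum_k\ell_kz^k$ near zero.

Up to a common additive constant, the entries of $q(\partial)\lambda(w_0)$ are the values $\varphi_\beta(i\eta)$, where

$$\varphi_\beta(t)=\sum_jq_j(\beta)\,t^j\ell^{(j)}(z_0t)=\sum_k\ell_kz_0^k\,Q_\beta(k)\,t^k,$$

$$Q_\beta(k)=\sum_{j=1}^Pq_j(\beta)\,z_0^{-j}\,k(k-1)\cdots(k-j+1).$$

Lagrange interpolation on integer nodes of size $O(P)$ has moderate coefficients. Hence $|q_j(\beta)|\gtrsim1$ for some $j$ and $\beta$. Since $Q_\beta(0)=0$, interpolation at $0,2,\dots,2P$ then gives $|Q_\beta(2k)|\gtrsim1$ for some $1\le k\le P$.

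The series of $\ell(z)=\log2-z/2+\log\cosh(z/2)$ has $|\ell_{2k}|\ge10^{-k}/k$, by the product formula for $\cosh$. So $\varphi_\beta$ has a Taylor coefficient of order between $2$ and $2P$ whose size is $\gtrsim1$.

Now interpolate the degree-$2P$ Taylor polynomial at $\eta,\dots,(2P+1)\eta$. Whatever the additive constant, some entry has size at least

$$\eta^{2P}/\Gamma_1-\Gamma_2\,\eta^{2P+1},$$

where $\Gamma_1,\Gamma_2$ are moderate and independent of $q$ and of $\eta\le1/(2P+1)$. Choose $\eta\le1/(2\Gamma_1\Gamma_2)$, with $1/\eta$ moderate, so that all points lie in the unit ball. ∎

For large $L$ we have $N>Lm$. For weights $\pi\in\mathbb R^N$, define a measure and its loss by

$$\mathsf Q_\pi=\delta_{b_0}+\sum_j\pi_j(\delta_{b_j}-\delta_{b_0}),\qquad f_\pi(w)=\ell(w_1)+\pi^\top\lambda(w)+\frac\mu2w^\top w .$$

Consider the map $w\mapsto w-\nabla^2f_0(w_0)^{-1}\nabla f_\pi(w)$ for complex $\pi$ with $\|\pi\|<\varrho:=c/\sqrt N$, where $c>0$ is a small constant. It is a $\frac12$-contraction of a fixed small complex ball about $w_0$. Its fixed point $w(\pi)$ is holomorphic in $\pi$. By Cauchy's estimates, the first two derivatives of $w(\pi)$ are moderate on $\|\pi\|\le\varrho/2$. When $\mathsf Q_\pi$ is a probability measure, $w(\pi)$ minimizes $f_\pi$.

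Let $\mathcal B_0\subset\mathbb R^N$ be the full-dimensional ball with center $2s_0\mathbf1$ and radius $s_0$. Choose $1/s_0$ moderate and large enough that every $\pi\in\mathcal B_0$ satisfies

$$\|\pi\|\le\frac\varrho4,\qquad0\le\pi_j\le\frac1{4N},\qquad\|q\|\lesssim\|q(\partial)\lambda(w(\pi))\|\quad\text{for all }q\in\mathcal P_P. \tag{3}$$

### B.3 Continuous statistics cost only linear constraints

**Lemma 9.** *Let $\mathcal B\subset\mathbb R^N$ be a ball with center $c$, radius $s\le1$ and direction $V$, where $\dim V>m$. Let $\Phi_1,\dots,\Phi_{2NJK}:\mathcal B\to\mathbb R^m$ be continuous and semialgebraic. There are a subspace $V'\subset V$ of codimension $m$ and a partition of the indices into $K$ groups of size $2NJ$ with the following property.*

*Take any $c'\in\mathcal B$ with $\|c'-c\|\le s/4$. On the ball with center $c'$, direction $V'$ and radius $s/(8N^3)$, there are continuous semialgebraic maps $Y_i$ into $\mathcal B$ such that every $\Phi_i\circ Y_i$ is constant, and in every group the mean of the $Y_i(\pi)$ is within $3N/J$ of $\pi$.*

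*Proof.* Let $r=\dim V-m$. Set aside $r$ disjoint classes of $JK$ indices, and call the other indices *static*. We construct orthogonal vectors $v_1,\dots,v_r$ in turn.

For class $l$, choose an $(m+1)$-dimensional cube with center $c$ and side $s/(2N)$. Take it parallel to $V$ and orthogonal to $v_1,\dots,v_{l-1}$. It lies within $s/4$ of $c$. Each $\Phi_i$ in the class is constant on a semialgebraic path $\gamma_i$ joining opposite faces.

At least a fraction $1/N$ of these paths join the same pair of faces. Orient all paths to have nonnegative displacement along a fixed normal of that pair. Let $\alpha_l$ and $\alpha_l+v_l$ be the mean starting point and the mean endpoint. Then $\|v_l\|\ge s/(2N^2)$. Put $V'=\mathrm{span}(v_1,\dots,v_r)$.

Order each class by Steinitz's lemma, applied to the vectors $(\gamma_i(0)-\alpha_l,\ \gamma_i(1)-\alpha_l-v_l)\in\mathbb R^{2N}$ with the maximum of the two Euclidean norms. Sums over consecutive indices then have norm at most $2Ns$. Cut each class into $K$ consecutive runs of length $J$.

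Given $t\in[0,1]$, place the $j$th member of a run at time $[tJ-j+1]_0^1$ on its path. At most one member is away from the ends of its path. The sum of the positions in the run is therefore within $5Ns$ of $J(\alpha_l+tv_l)$.

Each group receives one run from each class and $(2N-r)J$ static indices. Given $c'$, place all static indices at the point $c''$ defined by

$$\sum_l(\alpha_l+v_l/2)+(2N-r)c''=2Nc' .$$

We have $\|c''-c\|\le3s/4$, so $c''\in\mathcal B$. Every $\pi$ in the stated ball is uniquely of the form $c'+\frac1{2N}\sum_l(t_l-\frac12)v_l$, and all $t_l$ lie in $[0,1]$. Use the parameter $t_l$ in the runs of class $l$. The error in each group mean is at most $5Nsr/(2NJ)\le3N/J$. ∎

### B.4 Comparing derivatives of consecutive orders

For a subspace $V\subset\mathbb R^N$ with orthogonal projector $\Pi_V$, define

$$A_V(\pi)q=\big(\Pi_V\,q(\partial)\lambda(w(\pi)),\ \tau q\big)\in\mathbb R^N\oplus\mathcal P_P,$$

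$$\nu_{V,\pi}(q)=\mathrm{dist}\big(A_V(\pi)q,\ A_V(\pi)\mathcal P_{j-1}\big)\qquad\text{for }q\in\mathcal H_j .$$

This is a norm on each $\mathcal H_j$. It measures how far perturbations in $V$ can change the derivative $q(\partial)f_\pi$ while keeping lower derivatives fixed. The term $\tau q$ prevents degeneracy.

**Lemma 10.** *Let $\Psi$ be a vector-valued holomorphic map with moderate norm on $\|\pi\|<\varrho$. Suppose it is real at real points and has norm at least $\tau^{\dim\mathcal P_P}$ on $\mathcal B_0$. There is a moderate $\Gamma$, depending only on these bounds, such that every ball $\mathcal B\subset\mathcal B_0$ of radius $s$ contains a ball with the same direction and radius $s/\Gamma$ on which*

$$\|\partial_\xi\Psi\|\le(\Gamma/s)\,\|\xi\|\,\|\Psi\|\qquad\text{for all $\xi$ in that direction.}$$

*Proof.* The Taylor series at zero converges geometrically on $\|\pi\|\le\varrho/2$, and $\log(1/\tau)$ is moderate. So a polynomial of moderate degree $\kappa$ approximates $\Psi$ and its derivative on $\mathcal B_0$ to within $\frac14\tau^{\dim\mathcal P_P}$.

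Let $\Psi_*=\max_{\mathcal B}\|\Psi\|$. Apply Kellogg's inequality to the inner product of this polynomial with each unit vector. This gives $\|\partial_\xi\Psi\|\le2\kappa^2\Psi_*\|\xi\|/s$ on $\mathcal B$.

Hence $\|\Psi\|\ge\Psi_*/2$ at all points of $\mathcal B$ within $s/(4\kappa^2)$ of a maximizer. These points include a ball of radius $s/(8\kappa^2)$. Take $\Gamma=8\kappa^2$. ∎

**Lemma 11.** *There is a moderate $\Lambda$ with the following property. For every subspace $V$, every ball $\mathcal B\subset\mathcal B_0$ of radius $s$ contains a ball with the same direction and radius $s/\Lambda$ on which*

$$\nu_{V,\pi}(vq)\le(\Lambda/s)\,\|\xi\|\,\nu_{V,\pi}(q),\qquad v=w'(\pi)\xi,$$

*for all $\xi$ in that direction and all $q\in\mathcal H_j$ with $1\le j<P$.*

*Proof.* Let $\Psi_j(\pi)$ be the exterior product of the images under $A_V(\pi)$ of an orthonormal basis of $\mathcal P_j$. It satisfies the hypotheses of Lemma 10 uniformly in $V$, with the lower bound coming from the component $\tau q$. Apply that lemma successively for $j=1,\dots,P-1$. On the resulting ball, $\|\partial_\xi\Psi_j\|\le(\Gamma^P/s)\|\xi\|\|\Psi_j\|$ for every $j<P$.

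Fix $\pi$ in this ball and $q\in\mathcal H_j$. Choose $\tilde q\in q+\mathcal P_{j-1}$ with $\|A_V(\pi)\tilde q\|=\nu_{V,\pi}(q)$, and let $y(\cdot)=A_V(\cdot)\tilde q$. Differentiating the identity $y\wedge\Psi_j=0$ at $\pi$ gives

$$\mathrm{dist}\big(\partial_\xi y,\ A_V(\pi)\mathcal P_j\big)=\frac{\|\partial_\xi y\wedge\Psi_j\|}{\|\Psi_j\|}=\frac{\|y\wedge\partial_\xi\Psi_j\|}{\|\Psi_j\|}\le\frac{\Gamma^P}s\,\|\xi\|\,\|y\| .$$

By the chain rule, $A_V(\pi)(v\tilde q)=\partial_\xi y+(0,\tau v\tilde q)$. Moreover $\tau\|v\tilde q\|\le\sqrt P\,\|v\|\,\|y\|$ and $\|v\|\lesssim\|\xi\|$. Since $v\tilde q-vq\in\mathcal P_j$, the claim follows. ∎

### B.5 Proof of Theorem 4

We will find two prompts with equal transcripts. Their examples lie in $\Omega=\mathrm{conv}(b_0,\dots,b_N)$, and they have $b_0$ at all readout positions. Such prompts give equal outputs and are separated by $e_1$.

It suffices to treat polynomial maps $\phi_{k,i}$. Indeed, approximate continuous ones by polynomials, uniformly on compact sets. The transcripts then converge uniformly on $\Omega^n$. Our bounds do not depend on the network, so a limit point of the resulting pairs of prompts works for the original network.

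**Step 1: Build a family with constant transcript.** Let $J$ be an integer, chosen at the end, and assume $n\ge(2NJ)^{L+1}$. No moderate factor below depends on $J$.

Put $n_0=\lfloor n/(2N(2NJ)^L)\rfloor\ge J$. Outside the readout positions, select $(2NJ)^L$ disjoint blocks of $Nn_0$ positions. They cover a fraction $\gamma\in[1/4,1/2]$ of the prompt. All other positions hold $b_0$.

At stage $k$ we will have nested balls $\mathcal B_k\subset\dots\subset\mathcal B_0$. The ball $\mathcal B_k$ has radius $s_k=s_0/(8N^3\Lambda)^k$ and a direction $V_k$ of codimension $km$. There will be $(2NJ)^{L-k}$ blocks of equal size and fixed values $T_1,\dots,T_k$. Each block $I$ will have a continuous semialgebraic map $X_I:\mathcal B_k\to\Omega^I$ with two properties.

1. For each $k'\le k$, the sum of $\phi_{k',i}(X_I(\pi)_i,1,T_1,\dots,T_{k'-1})$ over $i\in I$ does not depend on $\pi$. Together with the fixed positions, these sums add up to $T_{k'}$.
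2. The empirical distribution of $X_I(\pi)$ is within $(2+24kN^2)/J$ of $\mathsf Q_{\pi/\gamma}$ in total variation norm.

At stage zero, split each block into $N$ parts of size $n_0$. In the $i$th position of part $j$, put

$$b_0+[Nn_0\pi_j/\gamma-i+1]_0^1\,(b_j-b_0).$$

The error in property 2 is at most $2/n_0$.

To pass from $k$ to $k+1$, let $\Phi_I(\pi)$ be the contribution of block $I$ to round $k+1$. Lemma 9 gives a subspace $V_{k+1}$ and a grouping of the blocks. Next apply Lemma 11, with $V=V_{k+1}$, to the ball of radius $s_k/4$ concentric with $\mathcal B_k$. Let $c'$ be the center of the resulting ball. That ball contains the ball $\mathcal B_{k+1}$ with center $c'$, direction $V_{k+1}$ and radius $s_{k+1}$.

Take the maps $Y_I$ that Lemma 9 provides for this $c'$. Merge each group into one block, with configuration $(X_I(Y_I(\pi)))_I$. Property 1 now holds through round $k+1$. The error in property 2 grows by at most $(2\sqrt N/\gamma)(3N/J)\le24N^2/J$.

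After stage $L$, we have prompts $X(\pi)$, $\pi\in\mathcal B_L$, with a common transcript. Their empirical distributions are within $\lesssim1/J$ of $\gamma\mathsf Q_{\pi/\gamma}+(1-\gamma)\delta_{b_0}=\mathsf Q_\pi$. Since $|\ell'|\le1$ and the loss is $\mu$-strongly convex,

$$\|\hat w(X(\pi))-w(\pi)\|\lesssim1/J. \tag{4}$$

**Step 2: Record what each round can change.** Let $\pi^*$ be the center of $\mathcal B_L$. Write $\nu_k=\nu_{V_k,\pi^*}$, and set $\nu_k=\nu_0$ for $k<0$. We have three facts.

- **(F1)** $\nu_0(q)\gtrsim\|q\|$, by (3).
- **(F2)** The norms $\nu_k$ and $\nu_{k-M}$ agree on a subspace of $\mathcal H_j$ of codimension at most $Mm$. To see this, put $A=A_{V_0}(\pi^*)$. Then $\nu_k(q)$ is the distance from $Aq$ to $A\mathcal P_{j-1}+(V_k^\perp\oplus0)$. Over $M$ rounds this space gains at most $Mm$ orthogonal directions. The distance is unchanged when $Aq$ is orthogonal to them.
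- **(F3)** If $\xi\in V_k$ and $v=w'(\pi^*)\xi$, then $\nu_{k+1}(vq)\lesssim\|\xi\|\,\nu_{k+1}(q)$ for forms $q$ of degree below $P$. This follows from our use of Lemma 11, since $1/s_k$ is moderate.

Let $G=\lambda'(w(\pi^*))^\top\in\mathbb R^{d\times N}$ and $S=\nabla^2f_{\pi^*}(w(\pi^*))$. Then $\mu I\preceq S\preceq2I$ and $w'(\pi^*)=-S^{-1}G$. For linear forms,

$$\nu_k(q)^2=\|\Pi_{V_k}G^\top q\|^2+\tau^2\|q\|^2. \tag{5}$$

Put $(h,\bar p)=(\lfloor d/2\rfloor+1,\ p+1)$ in case (a), and $(h,\bar p)=(d,p)$ in case (b). In both cases $\binom{h+\bar p-1}{\bar p}>Mm$.

Let $r_k$ be the $h$th largest singular value of $G\Pi_{V_k}$. By (3), $r_0\gtrsim1$. By (5), there is a subspace $Z_k\subset\mathcal H_1$ of dimension $d-h+1$ on which $\nu_k(q)\le(r_k+\tau)\|q\|$.

If $r_k>0$, let $F_k$ be the image under $S^{-1}$ of the span of the top $h$ left singular vectors. Every unit vector in $F_k$ equals $w'(\pi^*)\xi$ for some $\xi\in V_k$ with $\|\xi\|\le2/r_k$. Expanding in an orthonormal basis of $F_k$ and iterating (F3) gives

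$$\nu_{k+1}(gq)\lesssim r_k^{-j}\,\|g\|\,\nu_{k+1}(q)\qquad\text{for }g\in\mathrm{Sym}^jF_k,\ \ j\le p+1, \tag{6}$$

provided $\deg(gq)\le P$. Here $\mathrm{Sym}^jF_k$ is the span of products of $j$ elements of $F_k$.

**Step 3: Trace a derivative back to round zero.** We claim that if $r_0,\dots,r_{k-1}>0$, every form $q$ of degree between $1$ and $p+1$ satisfies

$$\nu_k(q)\gtrsim\|q\|\prod_{j\ge0}r_{k-1-jM}^{\,\bar p}. \tag{7}$$

Here and below, factors with negative indices are omitted.

For $k\le0$ this is (F1). Otherwise, for $q\ne0$, the space $q\cdot\mathrm{Sym}^{\bar p}F_{k-1}$ has dimension greater than $Mm$. By (F2) and (6), it contains some $qg$ with $\|g\|=1$ and

$$\nu_{k-M}(qg)=\nu_k(qg)\lesssim r_{k-1}^{-\bar p}\,\nu_k(q).$$

Bombieri's inequality gives $\|qg\|\ge\|q\|$. Repeat with $qg$ and $k-M$ until the index is nonpositive, and then apply (F1). There are at most $L$ repetitions. So the degree stays at most $P$ and the accumulated factor is moderate. This proves (7).

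**Step 4: Bound the progress of one round.** We claim that if $k<L$ and $r_0,\dots,r_k>0$, then

$$r_{k+1}+\tau\gtrsim r_k^{\,p}\prod_{j\ge1}r_{k-jM}^{\,\bar p}. \tag{8}$$

In case (b), apply (7) at index $k+1$ to a unit vector of $Z_{k+1}$.

In case (a), consider the multiplication map $Z_{k+1}\otimes\mathrm{Sym}^pF_k\to\mathcal H_{p+1}$. Its domain has dimension

$$R=(d-h+1)\binom{h+p-1}{p}>\frac{(d/2)^{p+1}}{p!}\ge(p+1)Mm .$$

Its squared singular values are at most $p+1$. By Bombieri's inequality, applied to a product basis, they sum to at least $R$. The $(Mm+1)$st largest of them is therefore at least $(R-(p+1)Mm)/R\ge1/R$.

Together with (6), this gives a subspace of $\mathcal H_{p+1}$ of dimension $Mm+1$ on which

$$\nu_{k+1}(q)\lesssim(r_{k+1}+\tau)\,r_k^{-p}\,\|q\| .$$

By (F2), this subspace contains a unit form $q$ with $\nu_{k+1-M}(q)=\nu_{k+1}(q)$. Applying (7) at index $k+1-M$ proves (8).

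**Step 5: Solve the recursion.** Choose a moderate $\Gamma\ge1$ such that $r_0\ge1/\Gamma$ and (8) holds with the factor $2/\Gamma$ on the right. We show by induction that $r_k\ge\Gamma^{1-2\rho^k}$ for $k\le L$.

In both cases $\rho\ge p+\bar p/(\rho^M-1)$. Hence (8) and $p\ge2$ give

$$r_{k+1}+\tau\ge2\,\Gamma^{\,p-1-2\rho^k\left(p+\bar p/(\rho^M-1)\right)}\ge2\,\Gamma^{1-2\rho^{k+1}} .$$

For large $L$ we have $\tau\le\Gamma^{-2\rho^L}$, which completes the induction.

**Step 6: Choose the two prompts.** Apply (7) with $k=L$ to $q=S^{-1}u$, whose norm lies in $[1/2,1/\mu]$. This gives $\nu_L(q)\gtrsim\Gamma^{-2\bar p\rho^L}$. By (5), and since $\tau$ is negligible, some unit vector $\xi\in V_L$ satisfies

$$u^\top w'(\pi^*)\xi=\|\Pi_{V_L}G^\top q\|\ge\epsilon_0:=\exp(-C'L^{C'}\rho^L).$$

Both $1/s_L$ and the second derivative of $w(\pi)$ are moderate. So for a moderate $\Gamma'$, the point $\pi'=\pi^*+(\epsilon_0/\Gamma')\xi$ lies in $\mathcal B_L$ and satisfies

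$$u^\top\big(w(\pi')-w(\pi^*)\big)\ge\frac{\epsilon_0^2}{2\Gamma'} .$$

Neither $\epsilon_0$ nor $\Gamma'$ depends on $J$ or on the network. Take $J$ to be a sufficiently large moderate multiple of $\epsilon_0^{-2}$. By (4), the minimizers of $X(\pi^*)$ and $X(\pi')$ differ by at least $\epsilon_0^2/(4\Gamma')$ along $u$.

For a suitable $C$, both $4\Gamma'/\epsilon_0^2$ and the required length $(2NJ)^{L+1}$ are at most $\exp(CL^C\rho^L)$. ∎

## Appendix C. Proof of Proposition 6

Constants here depend only on $d$ and $\mu$. A constant number of gradient steps brings the error $\varepsilon_k=\|w_k-\hat w\|$ below any fixed threshold, uniformly over prompts. Chebyshev's method [14] is

$$w_{k+1}=w_k+\Delta-\tfrac12B\,\mathcal T[\Delta,\Delta,\cdot\,],\qquad\Delta=-\nabla^2f(w_k)^{-1}\nabla f(w_k),$$

where $B=\nabla^2f(w_k)^{-1}$ and $\mathcal T=\nabla^3f(w_k)$. It satisfies $\varepsilon_{k+1}=O(\varepsilon_k^3)$.

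Suppose instead that $B$ or $\mathcal T$ is evaluated at an iterate at most $j$ steps old, with Newton steps used until such a value is available. The errors still decrease, and $\varepsilon_{k+1}\le C\varepsilon_k^2\varepsilon_{k-j}$. The numbers $\xi_k=-\log(\sqrt C\,\varepsilon_k)$ then satisfy $\xi_{k+1}\ge2\xi_k+\xi_{k-j}$. So the order is at least the root in $(2,3)$ of $\rho=2+\rho^{-j}$.

(i) In each round, use at most $m/2$ statistics for the gradient and the Hessian. Use the others to collect the third derivative at one iterate over $M'=\lceil2d^3/m\rceil$ rounds, and then start again at the current iterate. This gives $j=2M'$, and hence $\rho\ge2+9^{-M'}$.

(ii) Token $i$ stores $x_i$, the margin $z_i=x_i^\top w_k$ and the whole matrix $B=\nabla^2f(w_{k-1})^{-1}$. The first $d$ tokens also store one coordinate of $w_k$ each. With $D=O(d^2)$, one attention layer sums and broadcasts the gradient and the Hessian.

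In the same layer, use a head with values $\ell'''(z_l)\,x_l\otimes x_l/n$, keys $x_l$ and queries $Bx_i$. It delivers $\mathcal T[\cdot,\cdot,Bx_i]$ to token $i$. A second head delivers $\mathcal T[\cdot,\cdot,Be_i]$ to each token $i\le d$. Every token can now compute $\Delta$, its new margin, its coordinate of $w_{k+1}$ if it has one, and the next $B$. This gives $j=1$ and $\rho=1+\sqrt2$.

In both constructions, only matrices $\succeq\mu I$ are inverted. The maps used are therefore continuous on closed sets containing all reachable inputs, and they extend continuously by Tietze's theorem. ∎
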